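# A Short Proof that COMB Is Near Minimax Optimal for Three Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbasi-Yadkori, Bartlett and Gabillon proved that in the $T$-round prediction game with three experts, the COMB adversary is within $12\log^2(T+1)$ of the minimax regret. We give an elementary proof that replaces this error by $\min\{1/3,\,2/(3\sqrt T)\}$. The proof consists of two one-round calculations: an identity for COMB and an inequality for an explicit learner. The same calculations solve the game. Its value is exactly $(\mathbb E|S_T|+\mathbb E|S_{T+1}|)/3$, where $S$ is a simple random walk, and the learner is exactly minimax optimal.

## 1 Introduction

In prediction with expert advice, a learner repeatedly follows one of $K$ experts while an adversary decides which experts gain. The learner wants to finish close to the best expert. Cover [5] solved the game for $K=2$. Gravin, Peres and Sivan [7] solved it for $K=3$ with a geometrically distributed horizon, and introduced the **COMB strategy**. With three experts, COMB ranks them by cumulative gain and tosses a fair coin. On heads only the middle expert gains, and on tails only the other two gain.

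**The Problem and our Main Results.** The main theorem of Abbasi-Yadkori, Bartlett and Gabillon [1, Theorem 1] concerns $K=3$ and a fixed horizon $T$. It says that COMB forces expected regret at least $V_T-12\log^2(T+1)$ on every learner, where $V_T$ is the value of the game. We prove this from first principles, with an error that is at most $1/3$ and tends to zero (Theorem 1). That the error seems to vanish was observed numerically in [1].

One further paragraph of proof gives $V_T$ exactly (Theorem 2) and shows that our learner is optimal (Theorem 3). We know of no earlier exact solution for fixed $T$. Our learner differs from the COMB-based learner of [1, Theorem 3], which we do not analyze.

**Related Works and Challenges.** The proof in [1] reduces the game to a Markov decision process with seven actions. It shows that COMB has the same value as a second strategy, TWIN-COMB, and checks an exchangeability property action by action. It then controls the accumulated error through gambler's ruin estimates.

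The closest work, and the simplest earlier route we know, is that of Kobzar, Kohn and Wang [10], who obtain an $O(\log T)$ error. They build a potential from solutions of the heat equation, check its regularity where the ranking changes, bound its higher derivatives and sum Taylor remainders. Their matching lower bound is for TWIN-COMB, so reaching COMB also requires [1, Lemma 5].

Several of our ingredients come from earlier work.

- The coordinates $u,v$ and the form of the potential in Section 4 are those of the max potential of [10]. The same form appears for the geometric horizon in [6, 7].
- Balanced adversaries and formula (2) are from [7].
- Random-walk potentials with discrete differences in place of derivatives are familiar from the two-expert problem [5, 8, 9].

The two new ingredients are a four-point identity that evaluates COMB directly (Lemma 1), and a lattice potential with terminal function $\max\{|z|,1/2\}$, for which the learner's inequality has no error term (Lemma 4). No errors accumulate over the rounds, so the estimates of [1, 10] are not needed. Theorem 1 also needs neither TWIN-COMB nor any structure theory for optimal adversaries.

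**Notation:** Let $S_n$ be a sum of $n$ independent uniform signs. Put
$$q_n(z)=\Pr(S_n=z),\qquad m_n=\mathbb E|S_n|,\qquad \rho_T=\frac{m_T+m_{T+1}}3 .$$
By symmetry and by conditioning on $S_n$, we have $m_{n+1}=\mathbb E|S_n\pm1|=m_n+q_n(0)$. For $\varphi:\mathbb Z\to\mathbb R$, let $P\varphi(z)=\frac12(\varphi(z-1)+\varphi(z+1))$. Then $P^n\varphi(z)=\mathbb E\varphi(z+S_n)$, and $P$ maps even functions to even functions. The average of the entries of $x\in\mathbb R^3$ is written $\bar x$.

## 2 The Game

Fix $T\ge1$. In round $t$ the learner draws an expert $I_t$ from a distribution $p_t$, and the adversary draws gains $g_t\in\{0,1\}^3$. Both may use the past, and the two draws are independent given the past. The state before round $t$ is $s_t=g_1+\dots+g_{t-1}$. The expected regret of a learner $p$ against an adversary $\pi$, and the value of the game, are
$$V^T_{p,\pi}=\mathbb E\Big[\max_k s_{T+1,k}-\sum_{t=1}^T g_{t,I_t}\Big],\qquad V_T=\min_p\max_\pi V^T_{p,\pi}.$$

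Given a state $s$, rank the experts so that $s_{(1)}\ge s_{(2)}\ge s_{(3)}$, breaking ties arbitrarily. The *coordinates* of $s$ are
$$u=s_{(1)}-s_{(2)},\qquad v=s_{(1)}+s_{(2)}-2s_{(3)}.$$
They satisfy $0\le u\le v$. The top two experts are tied exactly when $u=0$, and the bottom two exactly when $u=v$. Moreover,
$$\max_k s_k=\bar s+\frac u2+\frac v6. \tag{1}$$

### 2.1 Summary of the Approach

We compare both players with the number $\rho_T$. Section 3 shows that COMB forces regret $\rho_T$ minus one third of the probability of a final tie for first place. Section 4 gives a learner whose regret is at most $\rho_T$. Theorem 1 follows by subtraction.

## 3 Solving for COMB Directly

An adversary is *balanced* if, in every round and given the past, the three experts have the same expected gain. COMB is balanced. Against a balanced adversary, every learner has $\mathbb E g_{t,I_t}=\mathbb E\bar g_t$. So by (1),
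$$V^T_{p,\pi}=\tfrac16\,\mathbb E[\,3u_{T+1}+v_{T+1}\,], \tag{2}$$
where $(u_t,v_t)$ are the coordinates of $s_t$.

For $\varphi:\mathbb Z\to\mathbb R$ and any integers $u,v$, define
$$\Lambda_\varphi(u,v)=\varphi(u-1)+\varphi(u)+\varphi(u+1)+\varphi(v).$$
One round of COMB acts on this sum as one step of a simple random walk.

**Lemma 1** (Four-point identity). *Suppose one round of COMB takes the coordinates $(u,v)$ to $(u',v')$. For every even $\varphi$,*
$$\mathbb E\,\Lambda_\varphi(u',v')=\Lambda_{P\varphi}(u,v). \tag{3}$$

*Proof.* If the middle expert gains, the new coordinates are $(u-1,v+1)$, unless $u=0$. In that case they are $(1,v+1)$, and $\Lambda_\varphi(1,v+1)=\Lambda_\varphi(-1,v+1)$ because $\varphi$ is even.

If the other two experts gain, the new coordinates are $(u+1,v-1)$, unless $u=v$. In that case they are $(u,u+2)$, and $\Lambda_\varphi(u,u+2)=\Lambda_\varphi(u+1,u-1)$ because both sides sum $\varphi$ over $u-1,u,u+1,u+2$.

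So in every state the left side of (3) equals
$$\tfrac12\Lambda_\varphi(u-1,v+1)+\tfrac12\Lambda_\varphi(u+1,v-1).$$
Each of the four arguments of $\varphi$ is shifted once up and once down, so this is $\Lambda_{P\varphi}(u,v)$. □

**Lemma 2.** *Let $\pi$ be a balanced adversary that satisfies (3) in every round, given the past, for all even $\varphi$. Then for every learner $p$,*
$$V^T_{p,\pi}=\rho_T-\tfrac13\Pr(u_{T+1}=0),\qquad\text{and}\qquad \Pr(u_{T+1}=0)\le \frac2{\sqrt T}.$$

*Proof.* Applying (3) $T$ times gives
$$\mathbb E\,\Lambda_\varphi(u_{T+1},v_{T+1})=\Lambda_{P^T\varphi}(0,0)=\mathbb E\big[\varphi(S_T-1)+2\varphi(S_T)+\varphi(S_T+1)\big].$$
First take $\varphi(z)=|z|$. Then $\Lambda_\varphi(u,v)=3u+v+2\cdot\mathbf 1\{u=0\}$ for $u,v\ge0$, and the right side is $6\rho_T$. The first claim now follows from (2).

Next take $\varphi(z)=\mathbf 1\{z=0\}$. Then $\Lambda_\varphi(u,v)\ge\mathbf 1\{u=0\}$, and the right side is $2\binom{T}{\lfloor T/2\rfloor}2^{-T}$. This is at most $2/\sqrt T$ by the standard bound on the central binomial coefficient. □

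## 4 Solving for the Learner Directly

For integers $z$ and $n\ge0$, define
$$f_0(z)=\max\{|z|,\tfrac12\},\qquad f_n=P^nf_0,$$
$$d_n(z)=\tfrac12\big(f_n(z+1)-f_n(z-1)\big),\qquad c_n=f_{n+1}-f_n .$$
The choice $f_0(0)=\frac12$ makes $c_n$ monotone on $z\ge 0$. With $|z|$ in place of $f_0$, the function $c_n$ would vanish at every other integer.

**Lemma 3.** *On the integers $z\ge0$, the function $d_n$ is nondecreasing with $d_n(0)=0$ and $d_n\le1$, and the function $c_n$ is nonnegative and nonincreasing.*

*Proof.* The function $f_0$ is even, convex and $1$-Lipschitz, and $P$ preserves these properties. This gives the claims about $d_n$.

The function $c_0$ takes the values $\frac14,\frac12,\frac14$ at $-1,0,1$ and vanishes elsewhere. Since $c_n=P^nc_0$, we get $4c_n(z)=q_n(z-1)+2q_n(z)+q_n(z+1)\ge0$. Hence
$$4\big(c_n(z)-c_n(z+1)\big)=\big[q_n(z-1)-q_n(z+1)\big]+\big[q_n(z)-q_n(z+2)\big].$$
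For $z\ge0$ both brackets are nonnegative, because binomial coefficients are symmetric and decrease away from the middle. □

**The learner $p^*$.** In round $t$, let $n=T-t$ and let $(u,v)$ be the current coordinates. The learner follows the ranked experts with probabilities
$$\boxed{\;p_{(1)}=\frac13+\frac{d_n(u)}2+\frac{d_n(v)}6,\qquad p_{(2)}=\frac13-\frac{d_n(u)}2+\frac{d_n(v)}6,\qquad p_{(3)}=\frac13-\frac{d_n(v)}3\;} \tag{4}$$
These numbers sum to one. By Lemma 3,
$$p_{(3)}\ge0,\qquad p_{(2)}-p_{(3)}=\tfrac12\big(d_n(v)-d_n(u)\big)\ge0,\qquad p_{(1)}-p_{(2)}=d_n(u)\ge0 .$$
So $p$ is a distribution. Tied experts receive equal probabilities, so $p$ does not depend on how ties are broken.

We analyze $p^*$ with a smoothed version of (1):
$$\Psi_n(s)=\bar s+\frac{f_n(u)}2+\frac{f_n(v)}6 .$$

**Lemma 4.** *For every state $s$, every $n\ge0$ and every $g\in\{0,1\}^3$, the distribution (4) satisfies*
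$$\Psi_n(s+g)-p\cdot g\le\Psi_{n+1}(s).$$

*Proof.* Rank the experts by $s$, breaking ties in favor of the larger entry of $g$. Unequal entries of $s$ differ by at least one, so this ranking also sorts $s+g$. The coordinates of $s+g$ are therefore $(u+a,v+b)$, where
$$a=g_{(1)}-g_{(2)},\qquad b=g_{(1)}+g_{(2)}-2g_{(3)}.$$
By (4), $p\cdot g=\bar g+\frac a2d_n(u)+\frac b6d_n(v)$. So the claim is equivalent to
$$3e(u,a)+e(v,b)\le0,\qquad\text{where } e(z,k)=f_n(z+k)-k\,d_n(z)-f_{n+1}(z). \tag{5}$$

The definitions give $f_n(z\pm1)=f_{n+1}(z)\pm d_n(z)$, and then
$$f_n(z\pm2)=2f_{n+1}(z\pm1)-f_n(z)=2c_n(z\pm1)+2f_{n+1}(z)\pm2d_n(z)-f_n(z).$$
Consequently
$$e(z,0)=-c_n(z),\qquad e(z,\pm1)=0,\qquad e(z,\pm2)=c_n(z)+2c_n(z\pm1).$$

We always have $|a|\le1$. If also $|b|\le1$, both terms in (5) are nonpositive. Otherwise $b=\pm2$ and $a=0$, and (5) reads
$$c_n(v)+2c_n(v\pm1)\le3c_n(u).$$
Both $(u,v)$ and $(u,v\pm2)$ are coordinates of states, so $u\le v$ and $u\le v\pm2$. Hence also $u\le v\pm1$, and the inequality holds because $c_n$ is nonincreasing. □

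**Lemma 5.** *For every adversary $\pi$, we have $V^T_{p^*,\pi}\le\rho_T$. In particular, $V_T\le\rho_T$.*

*Proof.* By (1), $\max_k s_k\le\Psi_0(s)$. Summing Lemma 4 over the rounds gives, for every sequence of gains,
$$\max_k s_{T+1,k}-\sum_{t=1}^T p_t\cdot g_t\le\Psi_T(0)=\tfrac23f_T(0)=\tfrac23\big(m_T+\tfrac12q_T(0)\big)=\rho_T .$$
Take expectations and use $\mathbb E g_{t,I_t}=\mathbb E[p_t\cdot g_t]$. □

## 5 Minimax Players and Regret

The main theorem now follows. Write $\pi_C$ for the COMB adversary.

**Theorem 1.** *For three experts and every $T\ge1$,*
$$\min_p V^T_{p,\pi_C}\;\ge\;V_T-\min\Big\{\frac13,\ \frac2{3\sqrt T}\Big\}\;\ge\;V_T-12\log^2(T+1).$$

*Proof.* By Lemmas 1 and 2, every learner has regret at least $\rho_T-\frac13\min\{1,2/\sqrt T\}$ against COMB. By Lemma 5, $\rho_T\ge V_T$. Finally, $\frac13<12\log^22$. □

The rest of this section goes beyond Theorem 1. By Lemma 2, a balanced adversary that satisfies (3) and avoids a final tie attains $\rho_T$. We obtain one by adding a parity rule to the geometric-horizon adversary of [7].

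**The adversary $\pi^*$.** In round $t$:

- If the three experts are not all tied, play TWIN-COMB. That is, with equal probabilities, either the first-ranked expert alone gains or the other two gain.
- If all three are tied and $T-t$ is even, one uniformly random expert gains.
- If all three are tied and $T-t$ is odd, a uniformly random pair gains.

**Theorem 2.** *For three experts and every $T\ge1$, the adversary $\pi^*$ is minimax optimal, and*
$$V_T=\frac{\mathbb E|S_T|+\mathbb E|S_{T+1}|}{3}.$$

*Proof.* The adversary $\pi^*$ is balanced. From $(u,v)\ne(0,0)$ it moves to $(u+1,v+1)$ or $(|u-1|,v-1)$ with equal probabilities, so (3) holds as in Lemma 1. From $(0,0)$ it moves to $(1,1)$ if $T-t$ is even and to $(0,2)$ if $T-t$ is odd. Here (3) holds too, since for even $\varphi$
$$\Lambda_\varphi(1,1)=\Lambda_\varphi(0,2)=\varphi(0)+2\varphi(1)+\varphi(2)=\Lambda_{P\varphi}(0,0).$$
The number $u_{t+1}+T-t$ is odd after any round $t$ that starts at $(0,0)$, including the first. Every other round changes $u$ by $\pm1$ and so preserves this parity. Thus $u_{T+1}$ is odd, and in particular nonzero. Lemma 2 gives $V^T_{p,\pi^*}=\rho_T$ for every $p$, and Lemma 5 gives $V_T\le\rho_T$. □

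The first values are $V_1,\dots,V_4=\frac23,\frac56,1,\frac98$. The classical formula $m_{2k-1}=m_{2k}=2k\binom{2k}k4^{-k}$ gives $V_T\sim\sqrt{8T/(9\pi)}$. For even $T$ it also gives
$$\binom{T+2}{T/2+1}\frac{T/2+1}{3\cdot2^T}-V_T=\tfrac23m_{T+1}-\rho_T=\tfrac13q_T(0).$$
This sharpens [1, Theorem 2], which bounds the same difference by $12\log^2(T+1)$ in absolute value.

**Theorem 3.** *For three experts and every $T\ge1$, the learner $p^*$ is minimax optimal: $\max_\pi V^T_{p^*,\pi}=V_T$.*

*Proof.* Combine Lemma 5 with Theorem 2. □

## 6 Discussion and Future Work

Lemma 2 and Theorem 2 identify the shortfall of COMB exactly. It is one third of the probability that the game ends in a tie for first place.

In the continuum limit, COMB remains optimal for four experts [2], but it is not globally optimal for five or more [3, 4]. Four experts are therefore the natural next case. It would be interesting to know whether an analogue of the four-point identity gives a bounded additive error there.
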